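# A SHORT PROOF OF THE SAWAKI–ICHIKAWA THEOREM ON DISCOUNTED PARTIALLY OBSERVABLE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sawaki and Ichikawa proved that a discounted partially observable Markov decision process with finitely many states, signals and actions has an ε-optimal piecewise linear cost function and an ε-optimal stationary policy that is constant on each of finitely many convex polyhedral sets. They also proved that successive approximation finds both, starting from any piecewise linear function. We give short self-contained proofs of these statements, with the original constants.

Existence needs no iteration: it suffices to cover the bounded set of attainable cost vectors by small cubes. For successive approximation, we show that the Smallwood–Sondik recursion on finite sets of vectors determines all the pieces, even when the starting function is neither concave nor continuous. No separate construction of partitions is required.

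## 1. Introduction

In a partially observable Markov decision process, the controller of a hidden Markov chain acts on the basis of noisy signals. We assume throughout that states, signals and actions are finite in number and that costs are discounted. Smallwood and Sondik [12] showed that the optimal cost over a finite horizon is a minimum of finitely many linear functions of the state distribution. Sondik [13] treated the infinite horizon through finitely transient policies. Sawaki and Ichikawa [10, Theorems 3–5] proved that successive approximation from an arbitrary piecewise linear function yields an ε-optimal piecewise linear function and an ε-optimal simple policy, in a number of steps that can be fixed in advance.

The shortest published route to such results that we know is the one surveyed by Hauskrecht [4, §§2.3–2.5]. It combines the fixed point theory of discounted dynamic programming [1], the induction of [12], and a bound on the loss of a greedy policy [11]. Krishnamurthy [6, §IV] notes that the induction is immediate for unnormalized distributions, a device that we also use. This route requires the starting function to be a minimum of linear functions. For a general start, Sawaki and Ichikawa pull a partition back under each Bayes map, intersect the resulting partitions, and subdivide again to minimize over actions.

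In this paper we make two simplifications. In Section 3 we obtain the ε-optimal function and policy together, from a single covering. That proof uses no iteration, no convergence argument, no fixed point theorem and no preservation of piecewise linearity. In Section 4 we prove the full theorem on successive approximation, replacing the three operations on partitions by one observation: the order of the linear functions at one stage determines their order at the preceding stage, after every action and signal. Section 5 gives the algorithm. No result of dynamic programming is assumed. The results of [10] on finitely transient policies are a separate matter, and we neither use nor reprove them.

Several ingredients are borrowed. Plans and their cost vectors come from [12] and [5]. Taking the first action of the best plan on a list is the direct controller of [4] and the policy switching of Chang, Givan and Chong [2]. Keeping one cost vector from each box of a grid is how Papadimitriou and Yannakakis [8] approximate Pareto sets; related approximations discretize the state distributions instead [3], [9]. Ovchinnikov [7] uses regions on which linear functions keep their order to represent continuous piecewise linear functions. Our error estimates, including Lemma 1, are standard (see [10], [11]). What we contribute is the use of the covering in Theorem 1, and Lemma 2.

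## 2. Statement of the Problem

Let $\{1,\dots,N\}$ be the set of hidden states, $A$ a finite ordered set of actions, $S$ a finite set of signals, and $0\le\beta<1$ the discount factor. Action $a$ in state $i$ costs $q^a_i$. The chain then moves to $j$ and emits the signal $\theta$ with probability $Q^a_\theta(i,j)=P^a_{ij}\gamma^a_{j\theta}$. Distributions are row vectors, costs are column vectors, and $\Pi$ is the closed simplex of distributions on the states. Under $\pi\in\Pi$ and action $a$, the probability of $\theta$ and the resulting posterior are

$$\{\theta|\pi,a\}=\pi Q^a_\theta\mathbf 1,\qquad T(\pi|\theta,a)=\pi Q^a_\theta/\{\theta|\pi,a\}.$$

We put $T(\pi|\theta,a)=\pi$ if the denominator vanishes.

Let $F$ be the set of bounded real functions on $\Pi$, with the supremum norm. Each $f\in F$ is extended to nonnegative row vectors by $f(t\pi)=tf(\pi)$, $t\ge0$. Norms and inequalities between functions always refer to $\Pi$. Define

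$$(U_af)(\pi)=\pi q^a+\beta\sum_\theta\{\theta|\pi,a\}\,f(T(\pi|\theta,a))=\pi q^a+\sum_\theta f(\beta\pi Q^a_\theta).\tag{1}$$

Put $U_*f=\min_aU_af$. For a *stationary policy* $\delta:\Pi\to A$, put $(U_\delta f)(\pi)=(U_{\delta(\pi)}f)(\pi)$. The weights $\{\theta|\pi,a\}$ are nonnegative and sum to one, so each of these operators $U$ satisfies, for every constant $c$,

$$f\le f'+c\quad\Longrightarrow\quad Uf\le Uf'+\beta c.\tag{2}$$

A *plan* $\sigma$ assigns an action to every finite sequence of signals. Its *cost vector* $\alpha_\sigma$ lists its expected total discounted costs from the $N$ initial states, so its cost from $\pi$ is $\pi\alpha_\sigma$. All entries of all cost vectors lie in one interval of length $R/(1-\beta)$, where $R=\max q^a_i-\min q^a_i$. The *optimal cost* is

$$C^*(\pi)=\inf_\sigma\pi\alpha_\sigma .$$

A plan consists of a first action $a$ and an arbitrary continuation plan $\sigma_\theta$ for each first signal $\theta$. Conditioning on the first transition gives

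$$\alpha_\sigma=q^a+\beta\sum_\theta Q^a_\theta\alpha_{\sigma_\theta}.\tag{3}$$

Multiplying by $\pi$ and taking the infimum over each $\sigma_\theta$ separately, we obtain

$$(U_aC^*)(\pi)=\inf\{\pi\alpha_\sigma:\ \sigma\text{ begins with }a\}.\tag{4}$$

A stationary policy $\delta$ started at $\pi$ carries out a plan, because each posterior is a function of the signals received. Let $C_\delta(\pi)$ be the cost of this plan from $\pi$. Its continuation after $\theta$ is the plan that $\delta$ carries out from $T(\pi|\theta,\delta(\pi))$. Hence, using (3),

$$C_\delta\in F,\qquad C_\delta\ge C^*,\qquad C_\delta=U_\delta C_\delta.\tag{5}$$

A function $f$ is *ε-optimal* if $\|f-C^*\|\le\varepsilon$. A policy $\delta$ is *ε-optimal* if $C_\delta$ is.

**Definition 1.** A finite partition of $\Pi$ is *simple* if each cell is defined within $\Pi$ by finitely many inequalities $\pi v<0$ or $\pi v\le0$. A stationary policy is *simple* if it is constant on each cell of some simple partition. A function is *piecewise linear* if it has the form $\pi\mapsto\pi g$ on each cell of some simple partition. Continuity is not required.

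**Definition 2.** For $f\in F$, the *greedy policy* $\delta_f$ chooses at $\pi$ the first action that minimizes $(U_af)(\pi)$.

**Remark 1.** These definitions make explicit two conventions needed in [10]. Weak inequalities must be allowed, since $\Pi$ is connected. Ties must be broken by a rule, since if all costs and $f$ vanish then every policy, simple or not, attains the minimum.

**Remark 2.** In [10] the cost is minimized over policies depending on time and the current posterior. Every such policy carries out a plan, and by Theorem 1 below stationary policies come arbitrarily close to $C^*$. The two definitions of the optimal cost therefore agree.

## 3. Existence of ε-Optimal Simple Policies

**Lemma 1.** If a stationary policy $\delta$ satisfies $U_\delta C^*\le C^*+\eta$, then $\|C_\delta-C^*\|\le\eta/(1-\beta)$.

*Proof:* Let $L=\|C_\delta-C^*\|=\sup(C_\delta-C^*)$, which is finite. By (5) and (2),

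$$C_\delta=U_\delta C_\delta\le U_\delta C^*+\beta L\le C^*+\eta+\beta L .$$

Thus $L\le\eta+\beta L$. ∎

**Theorem 1.** For every $\varepsilon>0$ there are a simple partition of $\Pi$, an ε-optimal function linear on each cell, and an ε-optimal stationary policy constant on each cell. At most $\bigl(1+R/((1-\beta)^2\varepsilon)\bigr)^N$ cells are needed.

*Proof:* Put $\eta=(1-\beta)\varepsilon$. The set of cost vectors can be covered by at most the stated number of cubes of side $\eta$. Choose one cost vector from each cube that contains any. Call the chosen vectors $\alpha_1,\dots,\alpha_m$, and let $a_k$ be the first action of a plan with cost vector $\alpha_k$. Every cost vector is within $\eta$ of some $\alpha_k$ in all coordinates, so $f(\pi)=\min_k\pi\alpha_k$ satisfies

$$C^*\le f\le C^*+\eta .$$

The nonempty sets among

$$V_k=\{\pi\in\Pi:\ \pi\alpha_k<\pi\alpha_j\text{ for }j<k,\quad \pi\alpha_k\le\pi\alpha_j\text{ for }j>k\}$$

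form a simple partition, and $f(\pi)=\pi\alpha_k$ on $V_k$. Set $\delta=a_k$ on $V_k$. By (4), $U_\delta C^*\le f\le C^*+\eta$. By Lemma 1, $\delta$ is ε-optimal. ∎

## 4. Properties of Successive Approximation

Let $G$ be a finite nonempty set of column vectors. Two nonnegative row vectors $x,y$ *rank $G$ alike* if $x(g-g')$ and $y(g-g')$ have the same sign ($+$, $-$ or $0$) for all $g,g'\in G$. The classes of this equivalence relation within $\Pi$ are called *$G$-cells*. They form a simple partition.

**Definition 3.** The set $G$ *carries* $f$ if, for each $G$-cell, there is a $g\in G$ with $f(\pi)=\pi g$ throughout that cell.

The same then holds on each class of nonnegative row vectors, because positive scaling preserves rankings and $f(0)=0g$ for every $g$.

A function carried by a finite set is piecewise linear. Conversely, given a piecewise linear $f$, let $G$ consist of $0$, the coefficient vectors of its pieces, and the vectors $v$ in the inequalities defining them. Comparing $\pi v$ with $\pi0$ decides each inequality. Hence every $G$-cell lies within one piece, and $G$ carries $f$.

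The recursion of Smallwood and Sondik [12] replaces $G$ by the finite set

$$BG=\Bigl\{q^a+\beta\sum_\theta Q^a_\theta g_\theta:\ a\in A,\ g_\theta\in G\text{ for each }\theta\in S\Bigr\}.$$

**Lemma 2.** If $G$ carries $f$, then $BG$ carries $U_*f$, and $\delta_f$ is constant on each $BG$-cell.

*Proof:* Let $V$ be a $BG$-cell, and fix $a$ and $\theta$. For $g,g'\in G$, the vector $\beta Q^a_\theta(g-g')$ is a difference of two members of $BG$: change $g_\theta$ from $g$ to $g'$ and keep all other choices. So the vectors $\beta\pi Q^a_\theta$, $\pi\in V$, all rank $G$ alike. Hence there is one $g^a_\theta\in G$ with $f(\beta\pi Q^a_\theta)=\beta\pi Q^a_\theta g^a_\theta$ for all $\pi\in V$. By (1),

$$(U_af)(\pi)=\pi h_a\ \text{ on }V,\qquad\text{where}\quad h_a=q^a+\beta\sum_\theta Q^a_\theta g^a_\theta\in BG.$$

All points of $V$ rank the vectors $h_a$ alike. The first minimizing action $a$ is therefore the same throughout $V$, and $(U_*f)(\pi)=\pi h_a$ there. ∎

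The next theorem contains Theorems 3, 4 and 5 of [10].

**Theorem 2.** Let $f_0\in F$. For $n\ge1$ put $f_n=U_*f_{n-1}$ and $\delta_n=\delta_{f_{n-1}}$.

(i) $\|f_n-C^*\|\le\dfrac{\beta^n}{1-\beta}\|f_1-f_0\|$. In particular, $f_n\to C^*$ uniformly.

(ii) $\|C_{\delta_n}-C^*\|\le\dfrac{2\beta}{1-\beta}\|f_{n-1}-C^*\|$.

(iii) For piecewise linear $f_0$, every $f_n$ is piecewise linear and every $\delta_n$ is simple.

(iv) For concave $f_0$, every $f_n$ is concave.

(v) The sequence $f_n$ decreases to $C^*$ when $f_1\le f_0$, and increases to $C^*$ when $f_1\ge f_0$.

*Proof:* Write $e_n=\|f_n-C^*\|$.

(i) Minimizing (4) over $a$ gives $U_*C^*=C^*$, so $e_n\le\beta e_{n-1}$ by (2). Hence $e_n\le\beta^ne_0$. Also $e_0\le\|f_1-f_0\|+e_1\le\|f_1-f_0\|+\beta e_0$, which gives the bound.

(ii) By (2) and the identity $U_{\delta_n}f_{n-1}=f_n$,

$$U_{\delta_n}C^*\le f_n+\beta e_{n-1}\le C^*+2\beta e_{n-1}.$$

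Now apply Lemma 1.

(iii) Let $G$ carry $f_0$. By Lemma 2, $B^nG$ carries $f_n$, and $\delta_n$ is constant on each $B^nG$-cell.

(iv) If $f$ is concave on $\Pi$, then for $s,t\ge0$ with $s+t>0$,

$$f(s\pi+t\pi')=(s+t)\,f\Bigl(\frac{s\pi+t\pi'}{s+t}\Bigr)\ge sf(\pi)+tf(\pi').$$

So the homogeneous extension of $f$ is superadditive, and hence concave. By the last expression in (1), each $U_af$ is concave, and so is their minimum.

(v) Apply (2) repeatedly with $c=0$, and use (i). ∎

**Remark 3.** Taking $f_0=C^*$ in (ii) shows that $\delta_{C^*}$ is an optimal stationary policy. Together with $U_*C^*=C^*$, this is Theorem 1 of [10], which is quoted there from the literature.

## 5. Algorithm

Let $\varepsilon>0$ and a piecewise linear function $f_0$ be given. We assume exact arithmetic, as is available for rational data.

**Algorithm.**

(i) Form a finite set $G$ that carries $f_0$, as in Section 4.

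(ii) Obtain $f_1$ from Lemma 2, and find $d=\|f_1-f_0\|$.

(iii) Fix $n\ge1$ with $2\beta^nd\le(1-\beta)^2\varepsilon$.

(iv) Apply Lemma 2 until stage $n$, and return $f_n$ and $\delta_n$.

By Theorem 2, $f_n$ is piecewise linear, $\delta_n$ is simple, and

$$\|f_n-C^*\|\le\frac{\beta^nd}{1-\beta}\le\varepsilon,\qquad \|C_{\delta_n}-C^*\|\le\frac{2\beta^nd}{(1-\beta)^2}\le\varepsilon .$$

Step (iii) is the stopping rule of [10], whose index $\hat n$ is our $n-1$.

Each step is a finite computation. At stage $k$ we store one vector and one action for each $B^kG$-cell. To test whether a ranking of $B^kG$ occurs on $\Pi$, impose its equalities, require slack at least $t$ in its strict inequalities, and maximize $t\le1$ by linear programming. The ranking occurs exactly when this program has a positive optimum, and a solution then gives a point $\pi$ of the cell.

The vectors $g^a_\theta$ of Lemma 2 are read from the preceding table, using the ranking made by $\beta\pi Q^a_\theta$. If this row vector is zero, all candidates are tied on its class and any of them will do. Comparing the numbers $\pi h_a$ gives the new entry. Finally, $f_1-f_0$ is linear on each nonempty intersection of a $G$-cell with a $BG$-cell. Maximizing and minimizing each such linear function over the closure of its set gives $d$.

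**Remark 4.** If $f_0(\pi)=\min_{g\in G}\pi g$, then (1) gives $f_n(\pi)=\min_{g\in B^nG}\pi g$. Only the lowest place in the ranking matters, and we recover the method of [12]. In general the full ranking may produce many more cells than are needed. It shortens the proof, and we claim no gain in running time.
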